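# Sparse Interactions on a Budget: How Many Experiments Identify a Multilinear System?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the identification of a sparse multilinear system of order $D$ in $M$ inputs when each experiment may perturb at most $w$ inputs, as in any screen for gene interactions. We show that the cost is governed by one parameter of the sparsity pattern, its *load* $\lambda$, which is computed from the degrees of the interaction hypergraph. For every pattern and every budget, order $(M/w)^D(1+\lambda)$ nonadaptive experiments are necessary. A single binary design with an efficient, stable decoder comes within a factor $\log w$ of this bound for all patterns of load at most $\lambda$. Under a mild local sparsity condition, we also determine the logarithmic factor exactly. Thus the pattern does matter, but not through its combinatorial dimension: at a suitable budget, $S$ interactions cost about $S$ experiments if they form a matching or a clique, and about $S^{2-1/D}$ if they form a star.**

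## I. Introduction

Genes with overlapping roles can conceal one another. Deleting either member of a pair may do nothing, while deleting both kills the cell. Searching for such pairs one at a time has required millions of double mutants in yeast [1], and the cost grows rapidly with the order of the interaction. Nazer and Nowak [2] modeled the response of the cell as a sparse multilinear function and showed that $S$ interactions can be found with a number of experiments nearly linear in $S$. They also suggested that the *pattern* of the interactions might affect the cost, and they studied this through the combinatorial dimension [3].

The experiments in [2] assign an independent random sign to every input, which amounts to altering half of the genome at once. A living cell tolerates far less. The practical question is how many experiments are needed when each may perturb only $w$ of the $M$ genes. The exhaustive screen and unrestricted compressed sensing are the two endpoints of this question.

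We answer it over the whole range of $w$. For pairwise interactions, the number of experiments is

$$S+\Delta\,\frac{M}{w}+\Big(\frac{M}{w}\Big)^2$$

up to a factor $O(\log w)$, where $\Delta$ is the largest number of partners of a single gene. The middle term is the price of a hub, and no nonadaptive design avoids it. We prove the corresponding formula for every fixed order, and we identify the logarithmic factor. That factor involves $w$ and not $M$. This distinction matters for small budgets, where a loss of $\log M$ could cancel the entire gain over the exhaustive screen.

### A. Related Work

Without a budget, the problem is well understood for fixed $D$. A sequel to [2] treats knockdown designs for genes and gene pairs [4]. The theorem of Lecué and Mendelson [5], together with hypercontractivity, removes the extra logarithms from the recovery bound of [2]. Exact reconstruction from binary queries is studied in [6], and adaptive reconstruction in [7].

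Constraints on test size have been analyzed in group testing [8], and sparse sensing matrices for linear systems in [9], [10]. For interactions, [11] studies random factorial designs with tunable dosages, and [12] proves concentration and embedding bounds for chaoses with sparse inputs. Degree conditions related to ours appear in matrix sketching [13] and in Slepian–Wolf coding by hashing [14]. We know of no earlier matching bounds for sparse interactions of order $D\ge2$ under a budget.

Several of our tools are borrowed. Isolating the top-order terms by inclusion–exclusion is standard [6]. The median decoder of Section VI adapts those of [15], [16]. Section VII uses the symmetrization approach to lower bounds from [17], and Section VIII refines the volume argument of [18]. The main new ingredients are a nested hashing scheme that works for all patterns simultaneously, and a decomposition that joins it to a random design without losing a factor $\log M$.

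## II. Problem Statement

The system has inputs $a_1,\dots,a_M$ and output

$$u(\mathbf a)=\sum_{T\subseteq[M],\ |T|=D}x_T\prod_{i\in T}a_i , \tag{1}$$

with $N=\binom MD$ unknown real coefficients. The value $a_i=0$ means that input $i$ is left alone, so an interaction is visible only when all of its inputs are perturbed.

A *design* is a list of $K$ input vectors fixed in advance. It has *budget* $w$ if each vector has at most $w$ non-zero entries, and it is *binary* if all entries lie in $\{0,1\}$. We assume $\max(D,2)\le w\le M$. The $K$ outputs may be corrupted by an arbitrary error vector $\mathbf e$.

A *pattern* $H$ is a family of $D$-subsets of $[M]$. We write $\mathbf x_H$ for the vector that agrees with $\mathbf x$ on $H$ and vanishes elsewhere.

*Definition 1:* A design *stably recovers* a class of patterns, with constant $C_0$, if some decoder satisfies

$$\|\hat{\mathbf x}-\mathbf x\|_1\le C_0\big(\|\mathbf x_{H^c}\|_1+\|\mathbf e\|_1\big) \tag{2}$$

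for all $\mathbf x$, all $\mathbf e$ and all $H$ in the class. The decoder is not told $H$.

In particular, a system supported on a pattern in the class is recovered exactly from noiseless data.

*Definition 2:* Let $\deg_H(J)$ be the number of members of $H$ that contain $J$, and let $\Delta_j=\max_{|J|=j}\deg_H(J)$. The *profile* of $H$ is $(\Delta_0,\dots,\Delta_D)$, and its *load* is

$$\lambda(H)=\max_{0\le j<D}\ \Delta_j\,(w/M)^{D-j}.$$

For a non-empty pattern, $\Delta_0=S$ is the sparsity, $\Delta_D=1$, and $\Delta_{j+1}\le\Delta_j\le M\Delta_{j+1}$. Hence $w/M\le\lambda(H)\le w^D$. Informally, the load is the number of interactions through a worst-case set $J$ that fire in a random experiment containing $J$.

Logarithms are to base 2. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $D$ unless we say otherwise.

## III. Summary of Main Results

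Define

$$\varphi(\lambda)=\begin{cases}\lambda\log w, & \lambda\ge1,\\[3pt] 1+\dfrac{\log w}{\log(2/\lambda)}, & \lambda<1.\end{cases}$$

*Theorem 1:* Let $H$ be a non-empty pattern with profile $(\Delta_j)$ and load $\lambda$.

**(a)** There is a binary design with budget $w$ and
$$K\le C\,(M/w)^D\varphi(\lambda)$$
that stably recovers the class of all patterns of load at most $\lambda$. The constant $C_0$ depends only on $D$.

**(b)** Suppose that a design with budget $w$ and arbitrary real inputs determines the coefficients, given their support, for at least half of the relabelings of $H$. Then
$$K\ge\tfrac12\,(M/w)^D\max(1,\lambda).$$

**(c)** Suppose that $\Delta_{D-1}\le M/w^{\gamma}$ for some $\gamma>0$. Every design with budget $w$ and arbitrary real inputs that stably recovers all patterns with profile at most $(\Delta_j)$ has
$$K\ge c\,(M/w)^D\varphi(\lambda),$$
where $c$ depends only on $D$, $\gamma$ and $C_0$.

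Part (a) combines Theorems 2 and 3 below. Its decoder is a linear program, or a geometrically convergent iteration when $\lambda$ is small. Parts (b) and (c) are proved in Sections V and VIII.

By (a) and (b), the cost of any pattern is within a factor $O(\log w)$ of

$$\max_{|J|\le D}\ \deg_H(J)\,(M/w)^{|J|}. \tag{3}$$

This is of order $S$ exactly when $\deg_H(J)\le CS(w/M)^{|J|}$ for all $J$, which is the *spread* condition from the theory of thresholds [19]. By (a) and (c), the optimal order for a given profile is exactly $(M/w)^D\varphi(\lambda)$. The hypothesis of (c) says that no $D-1$ inputs interact with more than a fraction $w^{-\gamma}$ of all inputs. It holds automatically, with $\gamma=1$, when $\lambda\le1$.

*Example 1:* For the class of all $S$-sparse systems with $S\le M^{1-\gamma}$, the optimal number of experiments has order

$$S\Big(\frac Mw\Big)^{D-1}\log w\quad\text{if } Sw\ge M,\qquad\quad \Big(\frac Mw\Big)^{D}\Big(1+\frac{\log w}{\log\frac{2M}{Sw}}\Big)\quad\text{if } Sw<M.$$

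*Example 2:* Let $S\le M/D$ and $w\approx M/S^{1/D}$. A matching of $S$ disjoint interactions and a clique with $S$ interactions both have load of order 1. They cost $O(S\log w)$ experiments, although their combinatorial dimensions are $1$ and $D$. A star, whose $S$ interactions share $D-1$ inputs, also has combinatorial dimension $1$. It costs at least $cS^{2-1/D}$ experiments.

## IV. Compressed Sensing Formulation

The noiseless outputs of a design are $\mathbf A\mathbf x$, where $A_{kT}=\prod_{i\in T}a_{ki}$. Our designs are assembled from groups of $2^D$ experiments.

Let $I_1,\dots,I_D$ be disjoint sets containing at most $w$ inputs in total, and give each of these inputs a sign $\zeta_i$. Call $T$ *transversal* if it has one element in each $I_\ell$. For $\sigma\in\{\pm1\}^D$, let $\mathbf a^\sigma$ be the indicator of $\bigcup_\ell\{i\in I_\ell:\zeta_i=\sigma_\ell\}$. Then

$$\sum_{\sigma}\sigma_1\cdots\sigma_D\;u(\mathbf a^\sigma)=\sum_{T\text{ transversal}}x_T\prod_{i\in T}\zeta_i . \tag{4}$$

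Indeed, a term that misses some $I_\ell$ cancels in the sum over $\sigma_\ell$, and a transversal term occurs for exactly one $\sigma$. We call (4) a *contrast*. A list of contrasts gives data $\mathbf y=\boldsymbol\Psi\mathbf x+\mathbf e$. We reuse the letter $\mathbf e$, since forming contrasts does not increase the $\ell_1$ norm of the errors.

*Remark 1:* Terms of order below $D$ also cancel in (4). Theorem 1(a) therefore recovers the interactions of order $D$ even in the presence of arbitrary, dense effects of lower order.

Taking singletons for the $I_\ell$ measures one coefficient directly. If $w$ is bounded by a constant, we may do this for every coefficient, since then $2^DN\le C(M/w)^D$. In proving Theorem 1(a), we therefore assume that $w$ exceeds a large constant.

We will use a standard form of the robust null space property [16].

*Lemma 1:* Suppose that

$$\|\mathbf h_H\|_1\le\tfrac14\|\mathbf h\|_1+\|\boldsymbol\Psi\mathbf h\|_1\quad\text{for all }\mathbf h. \tag{5}$$

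Then every minimizer $\hat{\mathbf x}$ of $\|\mathbf z\|_1+2\|\boldsymbol\Psi\mathbf z-\mathbf y\|_1$ satisfies $\|\hat{\mathbf x}-\mathbf x\|_1\le4\|\mathbf x_{H^c}\|_1+8\|\mathbf e\|_1$.

*Proof:* Put $\mathbf h=\hat{\mathbf x}-\mathbf x$. Comparing the objective at $\hat{\mathbf x}$ and at $\mathbf x$, and using the triangle inequality, gives
$$\|\mathbf h\|_1-2\|\mathbf h_H\|_1+2\|\boldsymbol\Psi\mathbf h\|_1\le2\|\mathbf x_{H^c}\|_1+4\|\mathbf e\|_1 .$$
By (5), the left side is at least $\|\mathbf h\|_1/2$. ■

## V. Initial Observations

Hubs are expensive because only experiments that perturb all of $J$ say anything about the interactions containing $J$.

*Proof of Theorem 1(b):* Let $\pi$ be a uniformly random permutation of $[M]$. The expected number of experiments that perturb all of $\pi(J)$ is at most $K(w/M)^{|J|}$. If the columns of $\mathbf A$ indexed by $\pi(H)$ are linearly independent, there must be at least $\deg_H(J)$ such experiments. Hence $K(w/M)^{|J|}\ge\deg_H(J)/2$. Now maximize over $|J|\le D$. ■

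Independent random experiments cannot match this bound when $w$ is small. They need order $(M/w)^D\log M$ trials merely to cover every $D$-set. We first build a more regular design that handles small loads, and then use it to repair the random design.

## VI. Small Loads: Recovery from Nested Hashing

Let $\tilde H\subseteq[M]^D$ be the set of all orderings of members of $H$. Given a vector $\mathbf h$, let $\tilde h(v)=h_T$ if $v$ is an ordering of $T$, and let $\tilde h(v)=0$ if $v$ has a repeated coordinate.

The design has $r$ *rounds*. Each round partitions $[M]^D$ into boxes $I_1\times\dots\times I_D$ with $|I_\ell|\le w/D$. The *core* of a box is the product of the disjoint sets $I_\ell\setminus(I_1\cup\dots\cup I_{\ell-1})$. One contrast, with all signs positive, measures the sum of $\tilde x$ over the core. The matrix $\boldsymbol\Psi$ has one such row for each box of each round.

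A point $v\in V$ is *isolated from $V$* in round $t$ if it lies in the core of its box and that box contains no other point of $V$.

*Lemma 2:* Let $w/M\le\lambda\le4^{-D}$ and $r\ge1$, and put

$$\kappa=C\Big(1+\frac{\log(rw)}{\log(1/\lambda)}+r\lambda^{1/(4D)}\Big).$$

There are $r$ rounds, each with at most $C(M/w)^D$ boxes, with the following property. If $\lambda(H)\le\lambda$, $F\subseteq\tilde H$ and $F\subseteq V\subseteq[M]^D$, then there are at most $\kappa|V|$ pairs $(v,t)\in F\times[r]$ such that $v$ is not isolated from $V$ in round $t$.

The proof is in the Appendix. Note that no structure is required of $V$.

*Theorem 2:* There is $\lambda_0=\lambda_0(D)>0$ such that Theorem 1(a) holds for $\lambda\le\lambda_0$.

*Proof:* Apply Lemma 2 with $3\lambda$ in place of $\lambda$ and with $r=\lceil C_1\varphi(\lambda)\rceil$. By taking $C_1$ large and $\lambda_0$ small, we make $\kappa/r$ smaller than any prescribed constant. The design has the required size.

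Fix an ordering $v(T)$ of each $T$. The decoder starts from $\mathbf z=\mathbf 0$ and repeats two steps.

1) Let $\mu_T$ be a median of the $r$ entries of $\mathbf y-\boldsymbol\Psi\mathbf z$ that belong to the boxes containing $v(T)$. Put $\mathbf z'=\mathbf z+\boldsymbol\mu$.

2) Scan the sets $T$ in order of decreasing $|z'_T|$, keeping each one unless it would raise the load of the kept family above $\lambda$. Call the resulting family $G'$, and replace $\mathbf z$ by $\mathbf z'_{G'}$.

Fix $H$ with $\lambda(H)\le\lambda$, and let $\mathbf g=\mathbf x_H-\mathbf z$. Then $\mathbf y-\boldsymbol\Psi\mathbf z=\boldsymbol\Psi\mathbf g+\mathbf e'$, where $\|\mathbf e'\|_1\le D!\,r\|\mathbf x_{H^c}\|_1+\|\mathbf e\|_1$. The pattern $G=H\cup\operatorname{supp}\mathbf z\cup G'$ has load at most $3\lambda$. Let $\boldsymbol\delta=(\boldsymbol\mu-\mathbf g)_G=(\mathbf z'-\mathbf x_H)_G$.

*The median step.* Order $\tilde G$ by decreasing $\nu(v)=\max(|\tilde\delta(v)|,|\tilde g(v)|)$. Call $(v,t)$ *dominated* if, in round $t$, the point $v$ is outside its core or shares its box with an earlier point. Apply Lemma 2 with $F=V$ to each initial segment of $\tilde G$. Summation by parts shows that the dominated pairs have total $\nu$-weight at most $\kappa\|\nu\|_1$.

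For each $T\in G$, at least $r/2$ of the entries in step 1 differ from $g_T$ by at least $|\delta_T|$. Suppose that $t$ is such a round and $(v(T),t)$ is not dominated. Then $|\delta_T|$ is at most the magnitude of the entry of $\mathbf e'$ for that box, plus the weight of the other points of $\tilde G$ in the box, all of which are dominated. Each box has at most one undominated point. Hence

$$\frac r2\|\boldsymbol\delta\|_1\le\|\mathbf e'\|_1+2\kappa\|\nu\|_1\le\|\mathbf e'\|_1+2\kappa D!\,\big(\|\boldsymbol\delta\|_1+\|\mathbf g\|_1\big). \tag{6}$$

*The selection step.* Each $T\in H\setminus G'$ was rejected because some $J\subset T$ had already reached its largest permitted degree. Every member of $G'$ containing this $J$ precedes $T$ in the scan. Since $\deg_H(J)\le\deg_{G'}(J)$, the set $J$ lies in at least as many members of $G'\setminus H$ as of $H\setminus G'$. Summing over $J$ gives $\|\mathbf z'_{H\setminus G'}\|_1\le2^D\|\mathbf z'_{G'\setminus H}\|_1$. On $G'\setminus H$ we have $\mathbf z'=\boldsymbol\delta$, so

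$$\|\mathbf z'_{G'}-\mathbf x_H\|_1\le(2^D+1)\|\boldsymbol\delta\|_1 .$$

For small $\kappa/r$, this and (6) show that the new error is at most $\frac12\|\mathbf g\|_1+C(\|\mathbf x_{H^c}\|_1+\|\mathbf e\|_1)$. The error therefore falls geometrically to the level in (2), and any limit point of the iterates satisfies (2). ■

The same design also bounds the mass that an arbitrary vector can place on a pattern of small load.

*Lemma 3:* For the design of Lemma 2, every $\mathbf h$ and every pattern $G$ with $\lambda(G)\le\lambda$ satisfy

$$r\|\mathbf h_G\|_1\le C\kappa\log w\,\|\mathbf h\|_1+2\|\boldsymbol\Psi\mathbf h\|_1 .$$

*Proof:* Let $\nu=|\tilde h|$. For $v\in\tilde G$ with $\nu(v)>0$, call $(v,t)$ *clear* if $v$ lies in its core and the rest of its box has $\nu$-weight at most $\nu(v)/2$. A box has at most one clear point, so the clear pairs have total weight at most $2\|\boldsymbol\Psi\mathbf h\|_1$.

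For $\theta\in2^{\mathbb Z}$, let $F_\theta=\{v\in\tilde G:\theta\le\nu(v)<2\theta\}$. Form $V_\theta\supseteq F_\theta$ by including each $v\in[M]^D$ with $\nu(v)\ge\theta/(4w^D)$ independently with probability $\min(1,\nu(v)/\theta)$. The points below this threshold contribute at most $\theta/4$ to any box. So if $v\in F_\theta$ and $(v,t)$ is not clear, then $v$ fails to be isolated from $V_\theta$ with probability at least $1-e^{-1/4}$. By Lemma 2, the pairs that are not clear have total weight at most

$$C\kappa\sum_\theta\theta\,\mathbb E|V_\theta|=C\kappa\sum_v\ \sum_{\theta\le4w^D\nu(v)}\min(\theta,\nu(v))\le C\kappa\log w\,\|\nu\|_1 .$$

Adding the two bounds and dividing by $D!$ completes the proof. ■

## VII. Large Loads: Recovery from Random Contrasts

Let $q=w/(8M)$. A *random contrast* selects each input independently with probability $q$. Each selected input is placed in a uniformly random one of $I_1,\dots,I_D$ and given a uniformly random sign. Let $\boldsymbol\psi^0$ be the resulting coefficient vector in (4). Put $\boldsymbol\psi=\boldsymbol\psi^0$ if at most $w$ inputs are selected. Otherwise put $\boldsymbol\psi=\mathbf 0$ and skip the experiments.

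The load enters through the following estimate.

*Lemma 4:* If $\lambda\ge1$ and $\lambda(H)\le\lambda$, then every $\mathbf g$ satisfies
$$\mathbb E|\langle\boldsymbol\psi,\mathbf g\rangle|\ge c\,q^D\lambda^{-1/2}\|\mathbf g_H\|_1 .$$

*Proof:* Condition on $I_1,\dots,I_D$. Then $Y=\langle\boldsymbol\psi^0,\mathbf g\rangle$ is a polynomial of degree $D$ in independent signs. Bonami's inequality $\|Y\|_4\le3^{D/2}\|Y\|_2$ [20] and Hölder's inequality give $\|Y\|_1\ge3^{-D}\|Y\|_2$. Let $Z$ be the number of transversal members of $H$, and let $\mathcal E$ be the event that at most $w$ inputs are selected. By the Cauchy–Schwarz inequality,

$$\mathbb E|\langle\boldsymbol\psi,\mathbf g\rangle|\ge3^{-D}\sum_{T\in H}|g_T|\ \mathbb E\big[Z^{-1/2};\ \mathcal E,\ T\text{ transversal}\big].$$

A given $T$ is transversal with probability $D!\,(q/D)^D$. Conditionally on this event, the mean of $Z$ is at most

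$$\sum_{J\subseteq T}\deg_H(J)\,q^{D-|J|}\le2^D\lambda,$$

and the mean number of selected inputs outside $T$ is at most $w/8$. Since $w\ge2D$, Markov's inequality shows that $\mathcal E$ and $Z\le2^{D+2}\lambda$ both hold with conditional probability at least $1/2$. ■

This expectation describes the design well on vectors without sharp peaks. For a $(D-1)$-set $J$, call the family of all $D$-sets containing $J$ a *line*. Set

$$\beta=D+4D(D+1),\qquad R=\max\big(1,\lfloor M/w^\beta\rfloor\big).$$

Let $\mathcal C$ be the convex hull of the vectors that have $R$ entries equal to $\pm1/R$, all on one line, and vanish elsewhere. It contains every vector supported on a line with $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/R$.

*Lemma 5:* Let $r\ge\log w$, and let $\boldsymbol\Psi_1$ consist of $\lceil rq^{-D}\rceil$ independent random contrasts. Then

$$\mathbb E\sup_{\mathbf g\in\mathcal C}\big(\mathbb E\|\boldsymbol\Psi_1\mathbf g\|_1-\|\boldsymbol\Psi_1\mathbf g\|_1\big)\le C\sqrt{r\log w}.$$

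*Proof:* Let $\varepsilon_k$ be independent signs. Symmetrization bounds the left side by $2\,\mathbb E\sup_{\mathbf g}\sum_k\varepsilon_k|\langle\boldsymbol\psi_k,\mathbf g\rangle|$. The contraction principle [21, Ch. 11] states that applying 1-Lipschitz functions vanishing at zero to the coefficients of a Rademacher sum does not increase its expected supremum. It removes both the absolute values and the truncation, and leaves

$$2\,\mathbb E\sup_{\mathbf g\in\mathcal C}\sum_k\varepsilon_k\langle\boldsymbol\psi^0_k,\mathbf g\rangle. \tag{7}$$

Let $\mathbf g$ be one of the vectors generating $\mathcal C$, on the line of $J$. Then $\langle\boldsymbol\psi^0,R\mathbf g\rangle$ vanishes unless all of $J$ is selected. In that case its magnitude is at most a Binomial$(R,q)$ variable $Z$ that is independent of the selection of $J$. Since $Rq\le1$, for $0<\theta\le1$ we have

$$\mathbb E\cosh(\theta Z)-1\le\theta^2(\mathbb Ee^Z-1)\le5\theta^2Rq .$$

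The moment generating function of $\sum_k\varepsilon_k\langle\boldsymbol\psi^0_k,R\mathbf g\rangle$ at $\theta$ is therefore at most $\exp(10\theta^2Rr)$. The number of generating vectors is at most $M^{D-1}(2eM/R)^R\le(2eM/R)^{DR}$, and $M/R\le2w^\beta$. Hence (7) is at most $C\theta^{-1}\log w+20\theta r$. Take $\theta=\sqrt{(\log w)/r}$. ■

*Theorem 3:* Theorem 1(a) holds for $\lambda>\lambda_0$, with the linear program of Lemma 1 as the decoder.

*Proof:* For $\lambda_0<\lambda<1$ we use the design for load $1$. So assume $1\le\lambda\le w^D$. Let $r=\lceil C_2\lambda\log w\rceil$, where $C_2\ge D$ is chosen below. As $w$ is large, $r\le w^{D+1}$. The design has three parts.

The first part is $\boldsymbol\Psi_1$ from Lemma 5. Let $W_T$ be the number of non-zero entries in its column $T$.

The second part, $\boldsymbol\Psi_2$, measures $x_T$ directly $W_T$ times whenever $W_T>16r$. The variable $W_T$ is dominated by a binomial variable of mean at most $2r$, and $W_T\mathbf 1\{W_T>16r\}\le e^{W_T-8r}$. So the expected number of rows of $\boldsymbol\Psi_2$ is at most $Ne^{-4r}\le(M/w)^D$. By Markov's inequality, we can fix $\boldsymbol\Psi_1$ so that this number of rows and the non-negative supremum in Lemma 5 are each at most three times their bounds.

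The third part, $\boldsymbol\Psi_3$, is present only if $R\ge2$. It is the design of Lemma 2 with $r$ rounds and load parameter $\lambda'=w^{-4D(D+1)}$. Here $\lambda'\ge w/M$ because $M\ge w^\beta$, and $\kappa\le C$ because $r\le w^{D+1}$.

The combined matrix $\boldsymbol\Psi$ has at most $Cr(M/w)^D$ rows. It remains to verify (5).

Given $\mathbf h$, let $G$ consist of those $T$ for which $|h_T|$ is among the $R-1$ largest magnitudes on *every* line through $T$, with ties broken in a fixed order. Put $\mathbf g=\mathbf h-\mathbf h_G$.

Assign each $T\notin G$ to a line on which it is not among the $R-1$ largest. Then $|h_T|$ is at most $1/R$ times the $\ell_1$ norm of $\mathbf h$ on that line. The norms of all the lines sum to $D\|\mathbf h\|_1$, so $\mathbf g\in D\|\mathbf h\|_1\,\mathcal C$. For every $H$ of load at most $\lambda$, Lemmas 4 and 5 give

$$\|\boldsymbol\Psi_1\mathbf g\|_1\ge c\,r\lambda^{-1/2}\|\mathbf g_H\|_1-C\sqrt{r\log w}\,\|\mathbf h\|_1 . \tag{8}$$

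If $R=1$, then $G$ is empty. Otherwise each line contains fewer than $R$ members of $G$, so $\deg_G(J)\le RM^{D-|J|-1}$ for $|J|<D$. Thus $\lambda(G)\le w^DR/M\le\lambda'$, and Lemma 3 gives

$$r\|\mathbf h_G\|_1\le C\log w\,\|\mathbf h\|_1+2\|\boldsymbol\Psi_3\mathbf h\|_1 . \tag{9}$$

Finally, the definition of $\boldsymbol\Psi_2$ gives

$$\|\boldsymbol\Psi_1\mathbf g\|_1\le\|\boldsymbol\Psi_1\mathbf h\|_1+16r\|\mathbf h_G\|_1+\|\boldsymbol\Psi_2\mathbf h\|_1 . \tag{10}$$

Since $\|\mathbf h_H\|_1\le\|\mathbf g_H\|_1+\|\mathbf h_G\|_1$, the inequalities (8)–(10) yield

$$\|\mathbf h_H\|_1\le C\bigg(\sqrt{\frac{\lambda\log w}{r}}+\frac{\sqrt\lambda\,\log w}{r}\bigg)\|\mathbf h\|_1+\frac{C\sqrt\lambda}{r}\|\boldsymbol\Psi\mathbf h\|_1 .$$

The constant $C$ does not depend on $C_2$, so (5) holds when $C_2$ is large. ■

## VIII. The Logarithm Is Necessary

*Proof of Theorem 1(c):* In this proof, constants may also depend on $\gamma$ and $C_0$. Put $\rho=M/w$ and $d=K/\rho^D$. We must show that $d\ge c\varphi(\lambda)$. Part (b) gives $d\ge\max(1,\lambda)/2$, so we may assume that $w$ is large. Choose $j<D$ with $\Delta_j=\lambda\rho^n$, where $n=D-j$.

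*A poorly covered set.* By averaging, some $j$-set $J$ is perturbed in at most $d\rho^n$ experiments. The $N'=\binom{M-j}{n}\ge(M/D)^n$ columns $T\supseteq J$ of $\mathbf A$ vanish outside these rows. Each row is non-zero in at most a fraction $\rho^{-n}$ of these columns. So at least $3N'/4$ of them have at most $4d$ non-zero entries. Call such columns *light*.

*A packing.* Let $k=\lceil c_1\Delta_j\rceil$ for a small constant $c_1$. Choose $k$ light columns one at a time, never letting the degree of a set $J'\supseteq J$ exceed $\Delta_{|J'|}$. Before any choice, and for $1\le i\le n$, at most $2^nc_1\Delta_j/\Delta_{j+i}\le2^nc_1M^i$ such sets of size $j+i$ have reached their limit. Each of them blocks at most $M^{n-i}$ columns. If $c_1$ is small, at least $N'/2$ choices always remain.

We obtain at least $(N'/(2k))^k$ patterns. Each has profile at most $(\Delta_i)$, because $\deg(J')=\deg(J\cup J')$ for every $J'$ and the $\Delta_i$ are non-increasing. Any one of them shares more than half of its members with at most $2^k(2eN'/k)^{k/2}$ of them. A greedy choice therefore gives a family $\mathcal F$ whose indicator vectors are at pairwise $\ell_1$ distance at least $k$, with

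$$\log|\mathcal F|\ge\frac k2\log\frac{N'}{32ek}\ge c\,k\log w. \tag{11}$$

The last step uses $k\le\Delta_j\le M^{n-1}\Delta_{D-1}\le M^nw^{-\gamma}$.

*Counting outputs.* Give the range of $\mathbf A$ the norm $\|\mathbf y\|_A=\min\{\|\mathbf z\|_1:\mathbf A\mathbf z=\mathbf y\}$. The points $\mathbf A\mathbf 1_G$, for $G\in\mathcal F$, have norm at most $k$. Suppose that $\mathbf A(\mathbf 1_G+\mathbf z)=\mathbf A\mathbf 1_{G'}$ with $G\ne G'$. The decoder returns $\mathbf 1_{G'}$ on this data, so (2) gives $\|\mathbf 1_{G'}-\mathbf 1_G-\mathbf z\|_1\le C_0\|\mathbf z\|_1$. The points are thus $k/(C_0+1)$-separated. By comparing volumes, a subspace of dimension $t$ contains at most $(2C_0+3)^t$ of them.

All of the points lie in a subspace of dimension at most $d\rho^n$. With (11) and $k\ge c_1\lambda\rho^n$, this gives $d\ge c\lambda\log w$, which settles the case $\lambda\ge1/4$.

If $\lambda<1/4$, we also use the fact that each point is supported on at most $4dk<d\rho^n$ of the rows that perturb $J$. There are at most $(e\rho^n/(4k))^{4dk}$ such supports. Applying the volume bound to each of them gives $|\mathcal F|\le(C/\lambda)^{4dk}$. With (11), this yields $d\ge c\log w/\log(2/\lambda)$. Since also $d\ge1/2$, the proof is complete. ■

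## IX. Extensions

The price of a hub comes from fixing the experiments in advance.

*Proposition 1:* In the noiseless model, a randomized adaptive procedure with budget $w$ identifies any fixed $S$-sparse system from $C\big(S+(M/w)^D\big)\log M$ binary experiments, with probability at least $1-1/M$.

*Proof:* Split the inputs into $O(M/w)$ blocks of size at most $w/D$. Process the collections of at most $D$ blocks in order of increasing cardinality. Within a collection, the coefficients of sets that miss one of its blocks are already known and can be subtracted. Let $S'$ be the number of non-zero coefficients that remain. These numbers sum to $S$.

The budget is no restriction on such a subproblem, so its load equals its sparsity. Theorem 3 solves it with $Cs\log w$ experiments once $s\ge S'$. Try $s=0,1,2,4,\dots$, and check each candidate on $C\log M$ uniformly random binary inputs supported on the collection. A non-zero multilinear polynomial of degree $D$ is non-zero on at least a fraction $2^{-D}$ of binary inputs. A union bound over the $O(M^D)$ candidates gives the stated probability, and each collection costs at most $C(1+S')\log M$ experiments. ■

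Some questions remain. When some $D-1$ inputs interact with a fraction $w^{-o(1)}$ of all inputs, Theorem 1(c) does not apply, and our bounds may differ by a factor $\log w$. Our designs are obtained by the probabilistic method, and we have not optimized the dependence of the constants on $D$. We also do not know whether $\ell_1$ minimization attains the bound of Theorem 2.

## Appendix

### A. Proof of Lemma 2

Put
$$b=\lfloor w/D\rfloor,\qquad m=\lceil M/b\rceil,\qquad Q=\lambda^{-1/(2D)},\qquad s=m/Q .$$
Then $M/w\le m\le CM/w$ and $Q\ge2$. Since $m\ge1/\lambda\ge Q^2$, we also have $s\ge2$. Let
$$\kappa_0=\frac{\log(Qrw)}{\log Q}+\frac r{\sqrt Q}.$$

For $n=0,\dots,D$, we construct partitions $\mathcal P^n_1,\dots,\mathcal P^n_r$ of $[M]^n$, each into at most $(2m)^n$ boxes with sides of size at most $b$. For $F\subseteq V\subseteq[M]^n$, let $X_n(F,V)$ count the pairs $(v,t)\in F\times[r]$ such that the box of $\mathcal P^n_t$ containing $v$ contains another point of $V$. We show by induction that, for all such $F$ and $V$,

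$$X_n(F,V)\le C\kappa_0|V|+Cr\sum_{v\in F}\ \sum_{v'\in V\setminus\{v\}}s^{-\operatorname{dist}(v,v')}, \tag{12}$$

where $\operatorname{dist}$ is the Hamming distance. The case $n=0$ is trivial.

*Step 1: Construction.* For each $t$ and each $B\in\mathcal P^{n-1}_t$, draw an independent, uniformly random function $f_{t,B}:[M]\to[m]$. Cut its fibers into a total of at most $2m$ pieces $I$ of size at most $b$. The boxes $B\times I$ form $\mathcal P^n_t$.

A *row* of $V$ consists of its points with a given prefix in $[M]^{n-1}$. The *slab* $(t,B)$ is the set $B\times[M]$. It contains at most $w^D$ rows. If $Y$ is the set of last coordinates of the points of $V$ in this slab, call $|Y|-|f_{t,B}(Y)|$ the *excess* of the slab. Deleting a point of $V$ lowers the excess by at most one.

*Step 2: Slabs with few points.* We claim that the functions can be fixed so that, for every $V$,

$$\text{the slabs with at most $s$ points of $V$ have total excess at most }C\kappa_0|V|. \tag{13}$$

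Let $\Lambda=Qrw^D$. Put $Q_0=Q$, $Q_j=\Lambda^{2^j}$ for $j\ge1$, and $L_j=m/Q_j$. Let $\mathcal U_j$ be the family of sets whose non-empty rows all have more than $L_{j+2}$ points.

For $1\le i\le M$ we have $M\le(eM/i)^i$, and hence $M^{n-1}\binom Mi\le(eM/i)^{Di}$. With $\xi=\frac12(eM/L_{j+2})^{-D}$, it follows that

$$\sum_{U\in\mathcal U_j}\xi^{|U|}=\Big(1+\sum_{i>L_{j+2}}\binom Mi\xi^i\Big)^{M^{n-1}}\le\exp\Big(\sum_{i\ge1}2^{-i}\Big)=e .$$

Since $M/L_{j+2}\le w\Lambda^{2^{j+2}}$, the family $\mathcal U_j$ has at most $\Lambda^{C2^jk}$ members of size $k\ge1$.

Fix such a member $U$, and let $E_j(U)$ be its total excess over the slabs containing at most $L_j$ of its points. Reveal the relevant hash values one at a time. There are at most $rk$ of them, and each repeats an earlier value in its slab with conditional probability at most $1/Q_j$. Therefore
$$\mathbb E\,Q_j^{E_j(U)/2}\le\exp\big(rk/\sqrt Q\big).$$
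Also, $\kappa_0\log Q_j\ge2^j(\log\Lambda)/D+r/\sqrt Q$ for every $j\ge0$. By Markov's inequality and a union bound over $j$, $k$ and $U$, there are a constant $C'$ and a choice of functions such that $E_j(U)\le C'\kappa_0|U|$ for all $j$ and all $U\in\mathcal U_j$.

Now let $V$ be arbitrary, and let $U_j\in\mathcal U_j$ be the union of its rows with size in $(L_{j+2},L_j]$. Each row belongs to at most two of the $U_j$. Consider a slab with $p$ points of $V$, where $L_{j+1}<p\le L_j$. At most $w^DL_{j+2}\le p/r$ of these points lie outside $U_j$. Over all slabs, the numbers of points sum to $r|V|$. So the total excess in (13) is at most

$$\sum_jE_j(U_j)+|V|\le(2C'\kappa_0+1)|V|,$$

which proves the claim.

*Step 3: Induction.* We divide the pairs $(v,t)$ counted by $X_n(F,V)$ into four groups.

1) *The box of $v$ contains another point of $V$ with the same last coordinate.* Apply (12) in dimension $n-1$ to each slice with a fixed last coordinate, and sum over the slices.

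2) *Case 1 fails, and the slab of $v$ has at most $s$ points of $V$.* Then $v$ is the only point of $V$ in the slab with its last coordinate, and that coordinate shares its hash value with another element of $Y$. The number of such points in a slab is at most twice the excess, so (13) applies.

3) *The slab has more than $s$ points, and the row of $v$ has at least $s/4$ other points.* Then the inner sum in (12) is at least $1/4$, so the second term of (12) covers these pairs.

4) *The slab has more than $s$ points, and the row of $v$ has fewer than $s/4$ other points.* Then the other rows of the slab contain at least $s/4$ points.

To bound the last group, sample each point of $V$ independently with probability $1/s$. Let $F'\subseteq V'$ be the sets of prefixes of the sampled points of $F$ and of $V$. For a pair $(v,t)$ in this group, with probability at least $\frac1s\cdot\frac34(1-e^{-1/4})$, the point $v$ is the only sampled point in its row and some point in another row of its slab is sampled. The pairs for which this happens give distinct pairs counted by $X_{n-1}(F',V')$. Writing $\bar v$ for the prefix of $v$, the size of the group is therefore at most

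$$Cs\,\mathbb E X_{n-1}(F',V')\le C\kappa_0|V|+Cr\sum_{v\in F}\ \sum_{v'\in V:\ \bar v'\ne\bar v}s^{-1-\operatorname{dist}(\bar v,\bar v')}.$$

Since $\operatorname{dist}(v,v')\le1+\operatorname{dist}(\bar v,\bar v')$, this proves (12).

*Step 4: Conclusion.* Use $\mathcal P^D_1,\dots,\mathcal P^D_r$ as the rounds, and let $F\subseteq\tilde H$ with $\lambda(H)\le\lambda$. At most $C\Delta_{D-i}\le C\lambda m^i$ points of $F$ are at distance $i\ge1$ from a given point $v'$. The double sum in (12) is thus at most $C\lambda Q^D|V|=C\sqrt\lambda\,|V|$.

It remains to count the rounds in which a point $v\in F$ lies outside its core. In such a round $v_{\ell'}\in I_\ell$ for some $\ell<\ell'$. The two distinct points $(v_1,\dots,v_{\ell-1},v_\ell)$ and $(v_1,\dots,v_{\ell-1},v_{\ell'})$ then share a box of $\mathcal P^\ell_t$. Applying (12) to these two points bounds the number of such rounds by $C(\kappa_0+r/s)$, and $1/s\le Q\lambda\le\sqrt\lambda$.

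In total, at most $C(\kappa_0+r\sqrt\lambda)|V|\le\kappa|V|$ pairs fail to be isolated. ■
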